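# Randomized Gossip Distributes Iterative Algorithms at the Centralized Rate, and Bounded Deterministic Gossip Cannot

Claude

*Autonomous unpublished manuscript*

***Abstract*—An iterative algorithm that depends on a network average can be distributed by combining it with consensus tracking. Existing general frameworks either shorten the steps of the algorithm or use more consensus rounds per step the more slowly it converges. This article shows that one randomized correction removes both losses. Each node stores a constant number of vectors, sends one vector per round, and evaluates its local operator three times per step. The expected number of rounds per step depends only on the spectral gap and the Lipschitz constants. The method retains linear rates, the sublinear rate of quasi-nonexpansive iterations, and rates certified by smooth dissipative Lyapunov functions. For the first two classes, its evaluation and round counts are both optimal among gossip schemes. This article also proves that the randomization is needed. Every deterministic gossip scheme with bounded memory, bounded coefficients, and the optimal order of evaluations uses logarithmically more rounds.**

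***Index Terms*—Communication complexity, distributed algorithms, fixed point iterations, lower bounds, randomized algorithms.**

## I. Introduction

In many learning and control problems, the data needed by an iterative method are spread over a network with no coordinator. One would like to convert the method into a distributed one mechanically, and to pay a fixed price for each of its steps.

Ohlson Timoudas, Zhang, Magnússon, and Fischione [1] study this question for algorithms of the form

$$x(t+1)=\Phi(x(t))=F(x(t),Dx(t)),\qquad D=\frac1n\sum_{i=1}^nD_i. \tag{1}$$

Every node knows $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$, but only node $i$ can evaluate $D_i:\mathbb R^d\to\mathbb R^m$. They assume that $\Phi$ reduces the distance to its fixed point by a factor $r<1$, and prove that a damped iteration with consensus tracking converges linearly.

Let $\kappa=1/(1-r)$, let $\gamma$ be the spectral gap, and let $L$ be the Lipschitz constant defined in Section II. The centralized algorithm halves its error in $O(\kappa)$ steps. The best bound in [1, Th. 3] is of order $L(\kappa^2/\gamma+\kappa/\gamma^2)$. That work also conjectures an extension to sublinear rates, and leaves convergence in the Lyapunov sense open.

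The goal of this article is to remove all dependence on $\kappa$ from the price of a step, and to determine what this requires.

### A. Related Work

The method of [1] generalizes gradient tracking [2], [3]. Other tracking methods treat linearly regular quasi-nonexpansive maps [4] and locally contractive maps [5]. Carnevale, Mimmo, and Notarstefano [6] treat algorithms with a smooth Lyapunov function, after slowing them by a sufficiently small parameter. Accelerated fixed point methods are available when the local operators are monotone [7], which we do not assume.

The alternative to small steps is multi-consensus, usually with Chebyshev acceleration [8]. For strongly convex minimization with nonconvex local costs, Ye et al. [9] retain the centralized iteration count using a number of rounds per step that is logarithmic in both the heterogeneity and the condition number. Kovalev et al. [10] show that the first logarithm is necessary. Yarmoshik and Klimenko [11] extend that bound to time-varying graphs and list removal of the second logarithm as open. For (1), multi-consensus likewise gives $O(\log(L\kappa)/\sqrt\gamma)$ rounds per step, see Remark 2. This is the benchmark that we improve. Our results concern the class (1), and do not decide the question for accelerated convex minimization.

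Our correction is the randomized telescoping estimator of McLeish [12] and Rhee and Glynn [13]. It has been used to debias proximal points [14] and compressed gradients [15]. Kuruzov et al. [16] construct an unbiased network oracle for quasar-convex minimization using a randomly chosen root node. Here we randomize the depth of gossip, and debias the whole nonlinear update at every node.

### B. Summary of Our Contributions

The table gives the orders of the cost of halving the error.

| Method | Evaluations per node | Rounds |
|---|---|---|
| [1, Th. 3] | $L(\kappa^2/\gamma+\kappa/\gamma^2)$ | $L(\kappa^2/\gamma+\kappa/\gamma^2)$ |
| Multi-consensus | $\kappa$ | $\kappa\log(L\kappa)/\sqrt\gamma$ |
| Algorithm 1, in expectation | $\kappa$ | $\kappa\log L/\sqrt\gamma$ |

- We attain the last row under the assumptions of [1], with constant memory, one vector per message, and no knowledge of $r$. Both entries are optimal among gossip schemes.
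- The same algorithm covers $r=1$ and smooth Lyapunov functions. This proves the conjecture of [1] for these classes.
- We prove that deterministic gossip schemes with bounded memory and coefficients cannot attain the last row. With $O(\kappa)$ evaluations they need $\Omega(\kappa\log\kappa/\sqrt\gamma)$ rounds, already for $L=9$.

### C. Structure of this Article

Section II states the problem and assumptions, and Section III gives the algorithm. Section IV contains the main results, which are applied in Section V and proved in Section VI.

### D. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $e_j$ for the coordinate vectors. A *stack* $v=(v_1,\dots,v_n)$ has one vector per node. Its average is $\bar v$, and $\|v\|^2=\frac1n\sum_i|v_i|^2$. A single vector is identified with the stack of its $n$ copies. The map $F$ acts on stacks node by node, and $(D_{\rm loc}v)_i=D_iv_i$. Finally, $z_+=\max\{z,0\}$ and $\operatorname{clip}(z)=\min\{z_+,1\}$.

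## II. Problem Formulation

The nodes communicate in synchronous rounds over an undirected graph with a doubly stochastic mixing matrix $W$. Multiplying a stack by $W$ takes one round.

*Problem 1:* Distribute (1), retaining its convergence rate, so that the memory, evaluations, and communication per step do not depend on that rate, on the target accuracy, or on $n$.

### A. Assumptions

*Assumption 1:* There are $x^*$ and $r\in[0,1]$ such that $|\Phi(x)-x^*|\le r|x-x^*|$ for all $x$.

*Assumption 2:* For all arguments, $|F(x,y)-F(x',y')|\le L_x|x-x'|+L_y|y-y'|$.

*Assumption 3:* Every $D_i$ is $L_D$-Lipschitz.

*Assumption 4:* There is a known $\sigma\in(0,1)$ such that $\|Wv-\bar v\|\le\sigma\|v-\bar v\|$ for every stack $v$.

These are the conditions used in [1], except that we allow $r=1$. Replacing $W$ by $(W+W^{\mathsf T})/2$, we may take $W$ symmetric. Set $\gamma=1-\sigma$, and fix $L\ge\max\{2,L_x+L_yL_D\}$.

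Our first theorem uses the following condition in place of Assumption 1.

*Assumption 1′:* There are $\rho,c\in(0,1]$ and a function $V\ge0$ with $2$-Lipschitz gradient such that, for all $x$,

$$V(\Phi(x))\le\rho V(x)-c|\Phi(x)-x|^2 .$$

### B. Gossip Schemes

For the lower bounds it suffices to take $m=d$ and $F(x,y)=x-y$.

*Definition 1:* A *gossip scheme* with memory $M$ and gain $\Gamma\ge1$ keeps stacks $v^1,\dots,v^M$, called registers, which are initially zero. It alternates two operations.

1. *Evaluation:* Replace $v^1$ by $D_{\rm loc}v^1$.
2. *Mixing:* Replace each $v^j$ by $\sum_lA_{jl}(W)v^l$. Here $A(\lambda)$ is a real polynomial matrix with spectral norm at most $\Gamma$ on $[0,1]$. This costs $\deg A$ rounds.

The matrix $A$ may change at every step. It may depend arbitrarily on $W$, the problem constants, and all past register contents at all nodes. The scheme is *deterministic* if $A$ depends on nothing else. A point is *reached* if it lies in the span of all vectors held so far by all nodes.

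This class contains the method of [1], gradient tracking, and their usual momentum and multi-consensus variants, with absolute constants $M$ and $\Gamma$.

## III. Proposed Distributed Solution

Consensus tracking makes an error proportional to the length of recent steps. If this error is biased, it enters the analysis multiplied by the distance to $x^*$, which can be much larger than a step. An unbiased error enters only through its square. We therefore remove the bias.

Given $\epsilon\in(0,1/2]$, let $C_k$ be the Chebyshev polynomial of degree $k$, and put

$$P=\frac{C_k(W/\sigma)}{C_k(1/\sigma)},\qquad k=\left\lceil\frac{\log(2/\epsilon)}{\sqrt{2\gamma}}\right\rceil .$$

The three-term recurrence applies $P$ in $k$ rounds. Since $\cosh z\le e^{z^2/2}$, we have $\operatorname{arccosh}(1/\sigma)\ge\sqrt{2\gamma}$, and hence $C_k(1/\sigma)\ge1/\epsilon$. Thus $P$ fixes constant stacks, preserves averages, and satisfies

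$$\|Pv-\bar v\|\le\epsilon\|v-\bar v\|,\qquad\|Pv\|\le\|v\|. \tag{2}$$

> **Algorithm 1: Consensus tracking with a random-depth correction.**
>
> **Input:** The matrix $P$ and a random seed common to all nodes.
>
> **Initialization:** Choose any stack $x$, and set $u=0$.
>
> **At each iteration:**
>
> *Step 1.* Draw a fresh common integer $J\ge1$ with $\Pr(J=j)=2^{-j}$.
>
> *Step 2.* For $j\in\{1,J,J+1\}$, compute
> $$x^{[j]}=P^jx,\qquad y^{[j]}=P^j(D_{\rm loc}x^{[j]}+u),\qquad\varphi^{[j]}=F(x^{[j]},y^{[j]}).$$
>
> *Step 3.* Replace $(x,u)$ by
> $$x^+=\varphi^{[1]}+2^J(\varphi^{[J+1]}-\varphi^{[J]}),\qquad u^+=y^{[1]}-D_{\rm loc}x^{[1]}.$$

Without the term containing $2^J$, this is the recursion of [1] with $P$ in place of $W$. The draws do not depend on the data, so they can be made in advance.

An iteration uses at most three evaluations of $D_i$ and of $F$, and a constant number of stored vectors. With one vector per message it takes at most $3(J+1)k$ rounds, whose mean is $9k$.

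*Remark 1:* For each seed, Algorithm 1 can be written as a deterministic scheme in the sense of Definition 1, with absolute constants $M,\Gamma$. To bound the gain, apply $2^J$ as $J$ doublings. This adds two idle evaluations per iteration on average.

## IV. Main Theoretical Results

We measure the consensus and tracking errors by

$$S=L\|x-\bar x\|+L_y\|D_{\rm loc}\bar x+u-D\bar x\| .$$

Write $\mathbb E_t$ for expectation conditional on the draws before iteration $t$. The first result retains the centralized factor $\rho$ exactly.

**Theorem 1 (Lyapunov case):** Suppose that Assumptions 1′ and 2–4 hold, and that $\epsilon\le\sqrt{\rho c}/(23L)$. Then $\mathcal E(t)=V(\bar x(t))+cS(t)^2/(4L^2)$ satisfies

$$\mathbb E_t\,\mathcal E(t+1)\le\rho\,\mathcal E(t)-\frac c2|\Phi(\bar x(t))-\bar x(t)|^2-\frac{\rho c}8\|x(t)-\bar x(t)\|^2. \tag{3}$$

In particular, for any $p\in(0,1)$, with probability at least $1-p$ we have $\mathcal E(t)\le\rho^t\mathcal E(0)/p$ for all $t$.

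Under Assumption 1 we use the interpolation $F_\theta(x,y)=(1-\theta)x+\theta F(x,y)$, as in [1]. Here, however, $\theta$ need not be small.

**Theorem 2:** Suppose that Assumptions 1–4 hold. Choose any $\theta\in[1/2,1)$, and run Algorithm 1 on $F_\theta$ with $\epsilon=(1-\theta)/(23L)$. Put $B^2=|\bar x(0)-x^*|^2+S(0)^2/(4L^2)$. Then

$$\mathbb E\|x(t)-x^*\|^2\le\frac{4B^2}{1-\theta}\bigl(1-\theta(1-r^2)\bigr)^t \tag{4}$$

and

$$\sum_{t\ge0}\mathbb E\Bigl[|\Phi(\bar x(t))-\bar x(t)|^2+\|x(t)-\bar x(t)\|^2\Bigr]\le\frac{8B^2}{1-\theta}. \tag{5}$$

With $\theta=1/2$, an iteration takes $O(\log L/\sqrt\gamma)$ rounds on average. For $r<1$, root-mean-square error $\delta B$ is attained in $O(\kappa\log(1/\delta))$ iterations. For $r=1$, an iterate chosen uniformly from the first $O(\delta^{-2})$ has root-mean-square residual and disagreement at most $\delta B$.

The next result shows that these counts are optimal for $r\ge1/2$ and small $\delta$. It adapts the chain arguments of [8], [10], and [17] to our class.

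**Theorem 3:** Let $\sigma\in[1/2,1)$, $L\ge24$, and $r\in(0,1]$. For integers $T\ge1$ and $\tau\ge0$, put

$$s=\min\bigl\{T,\ \lfloor2+4\tau\sqrt\gamma/\log(L/12)\rfloor\bigr\}.$$

There is an instance satisfying Assumptions 1–4, with $B=|x^*|>0$ at the zero initialization, with the following property. Every point $x$ reached by any gossip scheme, randomized or not, within $T$ evaluations and $\tau$ rounds satisfies

$$|x-x^*|\ge\frac{r^s|x^*|}{\sqrt2}\quad\text{if }r<1,\qquad|\Phi(x)-x|\ge\frac{|x^*|}{4\sqrt{s+1}}\quad\text{if }r=1.$$

Our last result shows that Algorithm 1 cannot be derandomized within its class.

**Theorem 4:** For all $M,\Gamma,a\ge1$ there are $c_0,\kappa_0>0$ such that the following holds. Let $\sigma\in[1/2,1)$ and $\kappa\ge\kappa_0$. For every deterministic gossip scheme with memory $M$ and gain $\Gamma$, there is an instance satisfying Assumptions 1–4 with

$$r=1-1/\kappa,\qquad L_x=L_y=1,\qquad L_D=8,\qquad0<B\le\sqrt2|x^*|,$$

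on which every point $x$ reached within $a\kappa$ evaluations and $c_0\kappa\log\kappa/\sqrt\gamma$ rounds satisfies

$$|x-x^*|\ge\frac{|x^*|}{\sqrt2},\qquad|\Phi(x)-x|\ge\frac{|x^*|}{30\sqrt\kappa}. \tag{6}$$

The instance also satisfies Assumption 1 with $r=1$. Taking $\kappa=(60\delta)^{-2}$ shows that such a scheme needs $\Omega(\delta^{-2}\log(1/\delta)/\sqrt\gamma)$ rounds to attain residual $\delta B$ with $O(\delta^{-2})$ evaluations. In particular, it cannot retain the centralized residual rate $O(t^{-1/2})$, uniformly over the class, at a bounded cost per step. In this sense the conjecture of [1] fails for deterministic schemes of bounded memory and gain.

*Remark 2:* Theorem 4 is tight. Omit the random correction, and take $\theta=1/2$ and $\epsilon=\sqrt\nu/(46L)$. Use $\nu=1/(4\kappa)$ if $r<1$, and $\nu=1/T$ for a run of $T$ iterations if $r=1$. The iteration counts following Theorem 2 then hold deterministically, at $O(\log(L/\nu)/\sqrt\gamma)$ rounds per iteration. The proof is in Section VI-B.

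## V. Applications to Distributed Optimization and Machine Learning

In each example the average operator has a parameter $\ell$. The local operators are only assumed $\ell'$-Lipschitz, with $\ell'\ge\ell$, and we take $L=1+\ell'/\ell$.

### A. Proximal Gradient Descent

Let $f=\frac1n\sum_if_i$ be $\ell$-smooth and $\mu$-strongly convex, and let $g$ be closed, proper, and convex. Take $D_i=\nabla f_i$ and $F(x,y)=\operatorname{prox}_{g/\ell}(x-y/\ell)$. Then $r=1-\mu/\ell$, and Theorem 2 gives

$$O\Bigl(\frac\ell\mu\,\frac{\log L}{\sqrt\gamma}\,\log\frac1\delta\Bigr) \tag{7}$$

expected rounds. The bound in [1, Sec. V-A] is quadratic in both the condition number and $1/\gamma$. Methods specific to convex minimization can also use acceleration [9].

### B. Nonmonotone Equations

Suppose that $\langle Dx,x-x^*\rangle\ge\max\{|Dx|^2/\ell,\ \mu|x-x^*|^2\}$ for all $x$, with $\mu\ge0$. For $F(x,y)=x-y/\ell$, expanding the square gives $r^2=1-\mu/\ell$. We obtain (7) when $\mu>0$, and $O(\delta^{-2}\log L/\sqrt\gamma)$ rounds for residual $\delta B$ when $\mu=0$.

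The instances of Theorems 3 and 4 belong to this class, with $\ell=2$ and $\mu=(1-r^2)/2$. Hence these bounds admit no acceleration by gossip schemes.

### C. Nonconvex Gradient Descent

Let $f$ be $\ell$-smooth and bounded below, and let $\Phi(x)=x-\nabla f(x)/\ell$. Then $V=2(f-\inf f)/\ell$ satisfies Assumption 1′ with $\rho=c=1$. If also $|\nabla f|^2\ge2\mu(f-\inf f)$, it does so with $c=1/2$ and $\rho=1-\mu/(2\ell)$. Theorem 1 covers both cases with $O(\log L/\sqrt\gamma)$ expected rounds per step.

## VI. Proof of the Main Theorems

Fix an iteration, and write $\Delta=|\Phi(\bar x)-\bar x|$. The upper bounds rest on two lemmas, which use only Assumptions 2–4 and are proved in Section VI-E.

**Lemma 1:** At every node, $\mathbb E_t\,x_i^+=\Phi(\bar x)$. For every value of $J$,

$$\|x^+-\Phi(\bar x)\|\le4\epsilon S.$$

**Lemma 2:** For every value of $J$, we have $S^+\le L\Delta+10L\epsilon S$.

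### A. Proof of Theorem 1

Expand $V$ around $\Phi(\bar x)$. By Lemma 1 the linear term has mean zero, so

$$\mathbb E_tV(\bar x^+)\le V(\Phi(\bar x))+16\epsilon^2S^2\le\rho V(\bar x)-c\Delta^2+16\epsilon^2S^2. \tag{8}$$

Lemma 2 gives

$$\frac{c}{4L^2}(S^+)^2\le\frac c2\Delta^2+50\epsilon^2S^2. \tag{9}$$

Add these inequalities, and use $66\epsilon^2\le\rho c/(8L^2)$ and $S\ge L\|x-\bar x\|$. This proves (3). The final claim is the maximal inequality for the nonnegative supermartingale $\rho^{-t}\mathcal E(t)$. □

### B. Proof of Theorem 2

The map $\Phi_\theta=(1-\theta)I+\theta\Phi$ satisfies

$$|\Phi_\theta(x)-x^*|^2=(1-\theta)|x-x^*|^2+\theta|\Phi(x)-x^*|^2-\theta(1-\theta)|\Phi(x)-x|^2 .$$

It therefore satisfies Assumption 1′ with $V(x)=|x-x^*|^2$, $\rho=1-\theta(1-r^2)$, and $c=(1-\theta)/\theta$. Note that $\sqrt{\rho c}\ge1-\theta$.

The constants of $F_\theta$ are $1-\theta+\theta L_x$ and $\theta L_y$. Hence the same $L$ is admissible, and $\mathcal E(0)\le B^2$. Since $\|x-x^*\|^2\le4\mathcal E/c$, Theorem 1 gives (4). Applying it with $\rho=1$ and summing over $t$ gives (5). □

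For Remark 2, the proofs in Section VI-E show that the uncorrected update satisfies $\|x^+-\Phi_\theta(\bar x)\|\le\epsilon S$ and Lemma 2. Replace the first inequality in (8) by

$$V(\bar x^+)\le(1+\nu)V(\Phi_\theta(\bar x))+2\epsilon^2S^2/\nu .$$

With (9), this gives $\mathcal E^+\le(1+\nu)\rho\,\mathcal E-\Delta^2/2-\rho\|x-\bar x\|^2/8$. The two choices of $\nu$ yield $(1+\nu)\rho\le1-1/(4\kappa)$ and $(1+\nu)^T\le e$, respectively. The claims follow by iterating and summing.

### C. Proof of Theorem 3

Apply Lemma 6 in the Appendix with $p=4/L$. It gives two sets of nodes, each a fraction $p'\ge4/L$ of the network, at distance at least $d_0=\log(L/12)/(4\sqrt\gamma)$. Let

$$Dx=D^0x-\sum_{j=2}^d g_j(x)e_j,$$

with the following choices.

- If $r<1$, take $d=2s$, $D^0x=x-e_1$, and $g_j(x)=rx_{j-1}$. Then $\Phi$ is an $r$-contraction, and $x_j^*=r^{j-1}$.
- If $r=1$, take $d=s+1$, $D^0x=-\operatorname{clip}(1-x_1)e_1$, and $g_j(x)=\operatorname{clip}(x_{j-1})\operatorname{clip}(1-x_j)$. No coordinate moves away from $1$ under $\Phi$, so we take $x^*=(1,\dots,1)$.

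Give $D^0$ to every node. Give the terms with even $j$, multiplied by $1/p'$, to the first set, and those with odd $j$ likewise to the second. Then $1+L_D\le2+2/p'\le L$, and all the $D_i(0)$ coincide.

An evaluation creates at most one new nonzero coordinate. For $j\ge3$, coordinate $j$ can appear only after coordinate $j-1$ has traveled between the two sets. It therefore needs at least $(j-2)d_0$ rounds. Thus every reached point is supported on the first $s$ coordinates.

If $r<1$, the remaining part of $x^*$ has norm at least $r^s|x^*|/\sqrt2$. If $r=1$, the first coordinate with $x_j<1/2$ has residual at least $1/4$. □

### D. Proof of Theorem 4

We use a resisting oracle, in the manner of [18]. The scheme is first run on decoy operators that do not involve $x^*$. We then add to each local operator a pull toward $x^*$, switched off at that node's queries. Where the nodes' queries disagree, almost all of the pull survives in the average. Where they agree, we must choose $x^*$ so that the decoy itself points toward it. The main work is to show that such an $x^*$ exists with small norm.

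Set

$$T=\lfloor a\kappa\rfloor,\quad\tau=\Bigl\lfloor\frac{c_0\kappa\log\kappa}{\sqrt\gamma}\Bigr\rfloor,\quad K=T+1,\quad\mu=\frac4\kappa,\quad R=4\sqrt\kappa,\quad\eta=\frac{32}{\sqrt\kappa},\quad\zeta=\frac1{3200\sqrt a}.$$

The constant $c_0$ is chosen in Step 4. Throughout, $\kappa$ is sufficiently large in terms of $M,\Gamma,a$.

**Step 1.** *The network.*

Let $\beta=\operatorname{arccosh}(2/\sigma-1)$. Then $\beta^2\le4\gamma/\sigma$, so $\beta\le3\sqrt\gamma$. The map $\lambda(z)=\sigma(2+z+z^{-1})/4$ sends the unit circle onto $[0,\sigma]$, and sends $e^{-\beta}$ to $1$. Let $\omega$ be the image under this map of the Poisson measure of the point $e^{-\beta}$. Write $\|f\|_\omega^2=\int|f|^2d\omega$.

For a scalar polynomial $\pi$, apply the Poisson formula to the polynomial $z^{\deg\pi}\pi(\lambda(z))$. The Cauchy–Schwarz inequality gives

$$|\pi(1)|\le e^{\beta\deg\pi}\|\pi\|_\omega. \tag{10}$$

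Let $\lambda_l\in(0,\sigma)$ and $\omega_l>0$, for $0\le l\le\tau$, be the nodes and weights of Gauss quadrature for $\omega$. This rule is exact through degree $2\tau+1$.

Put $N=14T$ and $\Omega=\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$. The network nodes are the tuples $i=(i_0,\dots,i_\tau)\in\Omega^{\tau+1}$. With $U_\Omega$ the averaging matrix on $\Omega$, set

$$W=\bigotimes_{l=0}^\tau\bigl(\lambda_lI+(1-\lambda_l)U_\Omega\bigr).$$

This matrix is symmetric and doubly stochastic. Its eigenvalues on mean-zero stacks are nonempty products of the $\lambda_l$, so Assumption 4 holds.

Points have the form $x=(\xi,w,s)\in\mathbb R^K\times(\mathbb R^{K\times N})^{\tau+1}\times\mathbb R$. To a polynomial $f$ with values in $\mathbb R^K$, associate the stack

$$[f]_i=\bigl(f(1),\,w_i,\,0\bigr),\qquad w_i=\bigl(\sqrt{\omega_l}\,f(\lambda_l)\,i_l^{\mathsf T}\bigr)_{l=0}^{\tau}.$$

Then $W[f]=[\lambda f]$, and the average of $[f]$ is $(f(1),0,0)$. If $\deg f\le\tau$, then $|w_i|=\|f\|_\omega$ for every $i$.

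We claim that, if $\deg f\le\tau$ and $\|f\|_\omega\ge2\eta$, then for every $x$,

$$\frac1n\#\{i:|[f]_i-x|<\eta\}\le\frac4{3N}<\frac1{10T}. \tag{11}$$

For a uniformly random node, the $i_l$ are independent, with mean zero and covariance $I/N$. Thus $\mathbb E\langle w_i,w\rangle^2\le\|f\|_\omega^2|w|^2/N$. On the other hand, $|w_i-w|<\|f\|_\omega/2$ implies $w\ne0$ and $\langle w_i,w\rangle^2\ge\frac34\|f\|_\omega^2|w|^2$. Markov's inequality proves (11).

**Step 2.** *The decoy.*

We need a Lipschitz vector field that stays away from zero and is almost orthogonal to its argument. The construction is in the spirit of Lipschitz retractions onto infinite-dimensional spheres [19]. For $\xi\in\mathbb R^K$, put $\hat\xi_0=1$ and $\hat\xi_j=\operatorname{clip}(\xi_j)$, and define

$$\vartheta_j=\Bigl(\sum_{l=j}^K\hat\xi_l^2\Bigr)^{1/2},\qquad\psi_j(\xi)=\hat\xi_{j-1}(1-\vartheta_j)_+\quad(1\le j\le K).$$

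**Lemma 3:** The map $\psi$ is nonnegative and $3$-Lipschitz, and $\langle\psi(\xi),\xi\rangle\le|\psi(\xi)|\le\sqrt2$. If $\xi_K=0$, then $|\psi(\xi)|\ge1/4$.

*Proof:* The support of $\psi(\xi)$ lies in the final segment $I(\xi)=\{j:\vartheta_j<1\}$. On this segment $\xi_j\le\hat\xi_j<1$, and

$$\sum_{j\in I(\xi)}\hat\xi_j^2<1,\qquad\sum_{j\in I(\xi)}\hat\xi_{j-1}^2\le2 .$$

This proves both upper bounds.

Let $q_j=(1-\vartheta_j)_+$, and use primes for a second point $\xi'$. Then $|q_j-q_j'|\le|\xi-\xi'|$. If $q_j\ge q_j'$, write

$$\psi_j-\psi_j'=\hat\xi_{j-1}(q_j-q_j')+(\hat\xi_{j-1}-\hat\xi_{j-1}')q_j',$$

where the first term vanishes outside $I(\xi)$. Otherwise use the symmetric decomposition. The first terms form a vector of norm at most $\sqrt{2+2}\,|\xi-\xi'|$, and the second terms one of norm at most $|\xi-\xi'|$.

Finally, suppose that $\xi_K=0$. Let $j_0\in\{0,\dots,K-1\}$ be the last index with $\vartheta_{j_0}\ge1/2$. Then $\psi_j\ge\hat\xi_{j-1}/2$ for $j>j_0$, so $|\psi|\ge\vartheta_{j_0}/2\ge1/4$. □

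Let $\mathcal B=[0,512]^K$, and let $b(\xi)$ be the projection of $\operatorname{proj}_{\mathcal B}\xi-\xi$ onto the unit ball. The map $b$ is $1$-Lipschitz. For all $\xi^*\in\mathcal B$, it satisfies

$$\langle b(\xi),\xi^*-\xi\rangle\ge\min\{1,\operatorname{dist}(\xi,\mathcal B)\}\operatorname{dist}(\xi,\mathcal B). \tag{12}$$

Thus $\Psi=\psi+b$ is $4$-Lipschitz, with $|\Psi|\le5/2$. Regarding $\Psi(\xi)$ as a constant polynomial, define

$$\widetilde D_ix=\mu x-(1-|s|)_+\,[\Psi(\xi)]_i .$$

This map has Lipschitz constant at most $\mu+\sqrt2\sqrt{16+25/4}<7$.

Run the scheme on these operators, stopping just before it would exceed $T$ evaluations or $\tau$ rounds. We have

$$\widetilde D_{\rm loc}[f]=[\mu f-\Psi(f(1))], \tag{13}$$

so every register has the form $[f]$ with $\deg f\le\tau$. Each evaluation introduces at most one new coordinate of $\mathbb R^K$, in increasing order. Every reached point therefore has $s=0$ and $\xi_K=0$.

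The argument $[f]$ of an evaluation is called a *query*. It is *agreed* if $\|f\|_\omega<2\eta$.

**Step 3.** *Agreed queries made close together in time are nearly low-dimensional.*

Given an integer $h\ge1$, divide the evaluations greedily into consecutive *epochs*. Each epoch has at most $h$ evaluations, and at most $h/\beta$ rounds between its first and last evaluation. Every epoch but the last either has $h$ evaluations or starts more than $h/\beta$ rounds before the next one. The number of epochs is therefore at most

$$1+(T+\beta\tau)/h. \tag{14}$$

**Lemma 4:** There is $c_1=c_1(M,\Gamma)>0$ such that, for $h=\lfloor c_1\log\kappa\rfloor$, the vectors $f(1)$ of the agreed queries in any one epoch lie within distance $\zeta/16$ of a subspace of dimension at most $2M$.

*Proof:* Let $Z_0(\lambda)$ be the $M\times K$ polynomial matrix whose rows describe the registers just before the first evaluation of the epoch. Treat the values of $\Psi$ in (13) as inputs to a linear recursion. Each query of the epoch is then, as a row vector,

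$$f(\lambda)=p(\lambda)Z_0(\lambda)+g(\lambda).$$

Here $p$ is a polynomial row of length $M$, and $g$ is the contribution of the inputs received during the epoch. Hence $\deg g\le h/\beta$, and $|g(\lambda)|\le3\sum_{j=1}^h\Gamma^j\le3(2\Gamma)^h$ on $[0,1]$.

It suffices to show that the vectors $g(1)$ of the agreed queries lie within $\zeta/16$ of a subspace of dimension at most $M$, since we can then add the row space of $Z_0(1)$.

Suppose that they do not. Choose $M+1$ agreed queries so that each $g(1)$ is more than $\zeta/16$ from the span of the preceding ones. Let $\mathbf F$ and $\mathbf G$ have the corresponding $f$ and $g$ as rows. Let the columns of $O$ be an orthonormal basis of the row space of $\mathbf G(1)$. Then $\pi(\lambda)=\det(\mathbf G(\lambda)O)$ satisfies

$$|\pi(1)|>(\zeta/16)^{M+1},\qquad\deg\pi\le(M+1)h/\beta .$$

At each $\lambda$, the matrix $\mathbf G-\mathbf F$ has rank at most $M$. The smallest singular value of $\mathbf GO$ is thus at most $|\mathbf F|$. On $[0,1]$, it follows that

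$$|\pi(\lambda)|\le\bigl(3\sqrt{M+1}\,(2\Gamma)^h\bigr)^M|\mathbf F(\lambda)|.$$

The queries are agreed, so $\|\mathbf F\|_\omega\le2\eta\sqrt{M+1}$. Now (10) gives $|\pi(1)|\le C^{h+1}\kappa^{-1/2}$ for some $C=C(M,\Gamma)>1$. With $c_1=1/(4\log C)$, this is at most $C\kappa^{-1/4}$, a contradiction for large $\kappa$. □

**Step 4.** *Choosing the fixed point.*

Let $\mathcal Z\subset\mathbb R^K$ consist of all points within distance $\eta$ of $f(1)$ for some agreed query $[f]$.

**Lemma 5:** If $c_0=c_0(M,\Gamma,a)$ is small enough, there is $\xi^*\in\mathcal B$ with $|\xi^*|\le R$ such that

$$\mathsf m(\xi):=\langle\Psi(\xi),\xi^*-\xi\rangle$$

is at least $62$ on $\mathcal Z$, and at least $-\sqrt2$ everywhere.

*Proof:* For any $\xi^*\in\mathcal B$, Lemma 3 and (12) give

$$\mathsf m(\xi)\ge\langle\psi(\xi),\xi^*\rangle-\sqrt2\ge-\sqrt2 .$$

They also give $\mathsf m(\xi)\ge62$ when $\operatorname{dist}(\xi,\mathcal B)\ge64$. It remains to ensure that $\langle\psi(\xi),\xi^*\rangle\ge64$ on

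$$\mathcal Z'=\{\xi\in\mathcal Z:\operatorname{dist}(\xi,\mathcal B)<64\}.$$

Call an index $j$ *heavy* if $\psi_j(\xi)\ge\zeta$ for some $\xi\in\mathcal Z'$, and call that $\xi$ a witness. Set $\xi_j^*=512$ for heavy $j$, and $\xi_j^*=1/\sqrt a$ otherwise.

Let $\xi\in\mathcal Z'$. If $\sum_j\psi_j(\xi)\ge64\sqrt a$, the required bound is immediate. Otherwise, the entries smaller than $\zeta$ contribute at most $64\sqrt a\,\zeta=1/50$ to $|\psi(\xi)|^2$. By Lemma 3, $|\psi(\xi)|\ge1/4-3\eta\ge1/5$. The entries at heavy indices thus have sum at least $1/\sqrt{50}>1/8$, and again $\langle\psi(\xi),\xi^*\rangle\ge64$.

We now count the heavy indices. The part of $\mathcal Z'$ coming from one epoch has maximum norm at most $576$. By Lemma 4, it lies within $\zeta/16+\eta\le\zeta/8$ of a subspace of dimension at most $2M$. Cover the maximum-norm ball of radius $577$ in that subspace by balls of radius $\zeta/8$. By the volume bound, this divides the part into at most $(1+9232/\zeta)^{2M}$ classes of maximum-norm diameter at most $\zeta/2$.

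Fix a class. Let $j$ be the smallest index with a witness $\xi$ in the class, so that $\vartheta_j(\xi)<1$. Any other index $l>j$ with a witness $\xi'$ in the class has $\xi'_{l-1}\ge\zeta$, and hence $\hat\xi_{l-1}\ge\zeta/2$. Since $\vartheta_j(\xi)<1$, there are at most $4/\zeta^2$ such indices.

Each epoch therefore contributes at most $C'=C'(M,a)$ heavy indices. By (14),

$$|\xi^*|^2\le\frac Ka+512^2C'\Bigl(1+\frac{a\kappa+3c_0\kappa\log\kappa}{\lfloor c_1\log\kappa\rfloor}\Bigr).$$

Here $K/a\le2\kappa$. Choosing $c_0=c_1/(512^2C')$ makes the right side at most $16\kappa=R^2$ for large $\kappa$. □

**Step 5.** *The instance.*

Put $x^*=(\xi^*,0,R)$, so that $\mu|x^*|^2\le128$ and $\mu|x^*|\le\eta$. Let $Q_i$ be the set of points queried by node $i$ in the decoy run. Define

$$\chi_i(x)=\min\{1,\operatorname{dist}(x,Q_i)/\eta\},\qquad D_ix=\widetilde D_ix-\chi_i(x)\mu x^*.$$

Each $D_i$ is $8$-Lipschitz and equals $\widetilde D_i$ on $Q_i$. Since the scheme is deterministic, its run on this instance coincides with the decoy run within the two budgets. The first query is zero and $\Psi(0)=e_1$, so $S(0)=1$ and $B\le\sqrt2|x^*|$.

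We verify Assumption 1. Write $e=x-x^*$ and $\phi=(1-|s|)_+$. Averaging over the nodes gives

$$\Phi(x)-x^*=(1-\mu)e+z,\qquad z=\phi\,(\Psi(\xi),0,0)-(1-\bar\chi(x))\mu x^*.$$

If $|s|\ge1$, then $z=0$, and the required bound holds. Suppose that $|s|<1$. We have $|z|\le3$, $\mu|e|^2/4\ge(R-1)^2/\kappa\ge15$, and

$$2(1-\bar\chi)\mu|x^*||e|\le\mu|e|^2+128(1-\bar\chi)^2 .$$

Expanding the square and using $(1-\mu)^2+\mu\le1-3\mu/4$, we obtain

$$|\Phi(x)-x^*|^2-\Bigl(1-\frac\mu2\Bigr)|e|^2\le-6+128(1-\bar\chi)^2-2(1-\mu)\phi\,\mathsf m(\xi). \tag{15}$$

If $1-\bar\chi\le1/10$, the right side is at most $-6+1.28+2\sqrt2<0$.

Otherwise, more than a tenth of the nodes have a query at distance less than $\eta$ from $x$. By (11), summed over the at most $T$ queries, one of these queries is agreed. Then $\xi\in\mathcal Z$ and $|s|<\eta$. By Lemma 5, the right side of (15) is at most $122-124(1-\mu)(1-\eta)<0$.

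Since $1-\mu/2\le(1-\mu/4)^2$, Assumption 1 holds with $r=1-1/\kappa$.

**Step 6.** *The reached points.*

A reached point has $s=0$, so $|x-x^*|\ge R\ge|x^*|/\sqrt2$. The first block of $\Phi(x)-x$ is

$$\psi(\xi)+b(\xi)-\mu\xi+\bar\chi\mu\xi^*.$$

On the support of $\psi(\xi)$ we have $\xi_j<1$, and hence $b_j(\xi)\ge0$. Take the inner product with $\psi(\xi)/|\psi(\xi)|$, and use Lemma 3 with $\xi_K=0$. This gives $|\Phi(x)-x|\ge1/4-\mu\ge1/5$. Since $|x^*|\le6\sqrt\kappa$, we obtain (6). □

### E. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Since $P$ preserves averages, $\bar u^+=\bar u=0$. Define the quantities in Step 2 of Algorithm 1 for every $j\ge1$. Then

$$y^{[j]}-D\bar x=P^j(D_{\rm loc}x^{[j]}-D_{\rm loc}\bar x)+P^j(D_{\rm loc}\bar x+u-D\bar x),$$

where the last bracket has mean zero. By (2) and Assumptions 2 and 3,

$$\|\varphi^{[j]}-\Phi(\bar x)\|\le L_x\|x^{[j]}-\bar x\|+L_y\|y^{[j]}-D\bar x\|\le\epsilon^jS. \tag{16}$$

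The following series therefore converges absolutely and telescopes:

$$\mathbb E_t\,x^+=\varphi^{[1]}+\sum_{j\ge1}(\varphi^{[j+1]}-\varphi^{[j]})=\Phi(\bar x).$$

Since $2\epsilon\le1$, we also have

$$\|x^+-\Phi(\bar x)\|\le\epsilon S+(2\epsilon)^J(1+\epsilon)S\le4\epsilon S.\qquad\square$$

*Proof of Lemma 2:* Lemma 1 gives $\|x^+-\bar x^+\|\le4\epsilon S$ and $|\bar x^+-\bar x|\le\Delta+4\epsilon S$. The stack $D_{\rm loc}\bar x^++u^+-D\bar x^+$ is the mean-zero part of

$$(D_{\rm loc}\bar x^+-D_{\rm loc}x^{[1]})+(y^{[1]}-D\bar x).$$

By (16), its norm multiplied by $L_y$ is at most

$$L\bigl(|\bar x^+-\bar x|+\epsilon\|x-\bar x\|\bigr)+\epsilon S\le L\Delta+(4L+2)\epsilon S .$$

Adding $L\|x^+-\bar x^+\|\le4L\epsilon S$ proves the claim. □

## VII. Conclusion

A correction of random depth makes consensus tracking unbiased. The resulting method distributes the algorithms considered in [1], as well as sublinearly convergent quasi-nonexpansive ones, at the optimal cost per step. Deterministic gossip schemes with bounded memory and gain cannot match both its evaluation count and its round count.

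The separation concerns schemes that communicate through a given mixing matrix, and it uses large networks and high dimension. Whether it persists with unbounded memory, or when $\Phi$ contracts the distance between every pair of points, is left open.

## Appendix A

**Lemma 6:** Let $\sigma\in[1/2,1)$ and $0<p\le1/6$. There is a network satisfying Assumption 4 with two disjoint node sets of equal size at least $pn$, at distance at least $\log(1/(3p))/(4\sqrt\gamma)$.

*Proof:* Put $\beta_0=\operatorname{arccosh}(1/\sigma)\le2\sqrt\gamma$. Choose a rational $z\in(0,e^{-2\beta_0})$, and let $p_{\rm in}=1/(1+z)$ and $p_{\rm out}=z/(1+z)$. Then $2\sqrt{p_{\rm in}p_{\rm out}}<\sigma$.

Consider a Markov chain on the states $(\pm,l)$, for $0\le l\le H$. With probability $p_{\rm out}$ it increases $l$, staying in place if $l=H$. With probability $p_{\rm in}$ it decreases $l$, choosing a uniformly random sign instead if $l=0$. The chain is reversible with weights $z^l$.

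Its symmetrized matrix is a positive semidefinite rank-one matrix plus two tridiagonal blocks. Each block has off-diagonal entries $\sqrt{p_{\rm in}p_{\rm out}}$ and diagonal $(0,\dots,0,p_{\rm out})$, so its row sums are less than $\sigma$. By interlacing, every eigenvalue except the largest has modulus less than $\sigma$.

Replace each state by a number of nodes proportional to $z^l$, and divide each transition probability equally among the target nodes. This gives a symmetric doubly stochastic matrix whose additional eigenvalues are zero. A convex combination with a small weight on $I$ makes the diagonal positive and retains Assumption 4.

Let $l_0=\lfloor\log(1/(3p))/(2\beta_0)\rfloor$. The two sets with $l\ge l_0$, one for each sign, are at distance $2l_0+1\ge\log(1/(3p))/(2\beta_0)$. As $H\to\infty$ and $z\uparrow e^{-2\beta_0}$, the fraction of nodes in each tends to $e^{-2\beta_0l_0}/2\ge3p/2$. □

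## References

[1] T. Ohlson Timoudas, S. Zhang, S. Magnússon, and C. Fischione, "A general framework to distribute iterative algorithms with localized information over networks," *IEEE Trans. Autom. Control*, vol. 68, no. 12, pp. 7358–7373, 2023.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[4] X. Li, M. Meng, and L. Xie, "DOT and DOP: Linearly convergent algorithms for finding fixed points of multi-agent operators," arXiv:2008.06636.

[5] F. L. Andrade, M. A. T. Figueiredo, and J. Xavier, "Distributed Banach–Picard iteration: Application to distributed EM and distributed PCA," arXiv:2106.10665.

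[6] G. Carnevale, N. Mimmo, and G. Notarstefano, "A unifying system theory framework for distributed optimization and games," arXiv:2401.12623.

[7] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[9] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[10] D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, "On the complexity of decentralized optimization via global function parameters," *Uspekhi Mat. Nauk*, vol. 81, no. 3, pp. 163–164, 2026.

[11] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

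[12] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.*, vol. 17, no. 4, 2011.

[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[14] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *Proc. NeurIPS*, 2021.

[15] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," arXiv:2507.05508.

[16] I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, and A. Gasnikov, "Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle," arXiv:2611.04597.

[17] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

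[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York, NY, USA: Wiley, 1983.

[19] Y. Benyamini and Y. Sternfeld, "Spheres in infinite-dimensional normed spaces are Lipschitz contractible," *Proc. Amer. Math. Soc.*, vol. 88, no. 3, pp. 439–445, 1983.
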